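# Sample Complexity of Learning Heuristic Functions for Best-First Search with General Priorities and Limited Reopening

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-first search algorithms such as A\* are guided by a heuristic function, which is often learned from sampled instances. For a fixed set of $n$ vertices, Sakaue and Oki bounded the pseudo-dimension of this learning problem by $O(n^2\lg n)$ for A\* that reopens closed vertices either always or never. We extend their theorem to general priority functions, tie-breaking rules, and reopening rules, and we lower the bound. If no vertex is selected more than $R$ times, the pseudo-dimension is $O(nR\lg^4(nR))$. This holds even if scores are nonlinear algebraic functions of the heuristic values and change with the search history. If scores depend only on $g$-costs and heuristic values, the pseudo-dimension is $O(n^2)$, however often vertices are reopened. We also prove an $\Omega(n\min\{R,n\})$ lower bound for the solution cost of A\* with at most $R\le 2^{n/20}$ expansions per vertex. Thus, the first bound is tight up to logarithmic factors for $R\le n$, and the second is tight up to a constant. Finally, under unlimited reopening, we show that the quadratic bound is attained by every semialgebraic priority function that is not invariant under shifts of the $g$-costs.

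## 1 Introduction

A best-first search looks for a path from a start vertex $s$ to a goal vertex $t$ by repeatedly expanding an open vertex of smallest score. In A\* [12], the score of $v$ is $g_v+\rho_v$, where $g_v$ is the cost of the best known $s$–$v$ path and $\rho_v$ is a heuristic value. When these values are learned, one needs to know how many training instances ensure that observed performance predicts future performance.

Sakaue and Oki [18] addressed this question by bounding the pseudo-dimension of performance measures parameterized by $\rho\in\mathbb R^n$. They proved an $O(n\lg n)$ bound for greedy best-first search (GBFS) and an $O(n^2\lg n)$ bound for A\* with or without reopening. The latter becomes $O(n^2\lg d)$ for out-degree at most $d$ and $O(n\lg n)$ for polynomially bounded integer weights. Their lower bound is $\Omega(n)$.

Learned heuristics need not be consistent, and inconsistency can make A\* reopen vertices exponentially often [16]. Many variants therefore restrict reopening [11, 15, 19] or replace $g_v+\rho_v$ with another priority function [5]. These variants have the same $n$ parameters as A\*, but they lie outside the theorem of [18]. This leads to our question: *which features of a best-first search determine the number of instances needed to learn its heuristic values?*

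### 1.1 Our contribution

We keep the learning model of [18], with arbitrary non-negative edge weights, and enlarge the class of algorithms.

1. Section 3 proves an $O(nR\lg^2 n\,\lg^2(nR))$ bound for every best-first search that selects each vertex at most $R$ times (Theorem 1). Scores, open lists, and tie-breaking may depend on the instance and the whole history. For searches whose scores depend only on $g_v$ and $\rho_v$, it also proves an $O(n^2)$ bound that does not involve $R$ (Theorem 2).
2. Section 4 proves an $\Omega(n\min\{R,n\})$ lower bound for A\* with a budget of $R\le2^{n/20}$ expansions per vertex (Theorem 3). The performance measure is the cost of the returned path.
3. Section 5 considers unlimited reopening. For every semialgebraic priority function that is not shift-invariant, some performance measure has pseudo-dimension $\Theta(n^2)$ (Theorem 4).

Theorem 2 implies the $O(n^2\lg n)$ and $O(n^2\lg d)$ bounds of [18] without their logarithmic factors, and it is optimal for the class of algorithms it covers. Theorem 1 saves almost a factor of $n$ whenever $R$ is polylogarithmic. For A\* with budget $R$, the pseudo-dimension is $\tilde\Theta(nR)$ when $R\le n$ and $\Theta(n^2)$ when $n\le R\le2^{n/20}$, where $\tilde\Theta$ hides logarithmic factors.

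### 1.2 Related work

**Data-driven algorithm design.** The framework is due to Gupta and Roughgarden [10]. The usual method lists all boundaries at which an algorithm can change its behavior and counts the resulting cells [2, 3, 9]. This is also the method of [18]. With $n$ parameters and exponentially many boundaries, it gives a bound that is at least quadratic. We instead encode the executions directly.

**Heuristic search with learning.** The closest work is [18]. Futuhi and Sturtevant [8] obtained bounds for pattern databases and neural networks under uniform edge costs, and they use the $O(n^2\lg n)$ bound for general weights. Limited re-expansion has been studied for its effect on running time and solution quality [11, 15, 19]. We study its effect on generalization.

**Proof techniques.** Our upper bounds follow the idea of sample compression [7]. Lemma 3 combines Borůvka-style contraction with random sampling, as in the spanning-tree algorithm of Karger, Klein, and Tarjan [14]. Repeated sampling to reduce the number of violated or undecided constraints appears in [6, 13]. The lower bounds use an exponential reopening counter in the style of Martelli [16] and the bit-extraction idea from VC-dimension lower bounds [4, 9].

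## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\lg=\log_2$, and we assume $n\ge2$.

### 2.1 Background on learning theory

**Definition 1.** A class $\mathcal U$ of real-valued functions *shatters* $x_1,\dots,x_N$ if there are thresholds $\tau_1,\dots,\tau_N$ such that every subset of $[N]$ equals $\{i: u(x_i)\ge\tau_i\}$ for some $u\in\mathcal U$. The *pseudo-dimension* $\mathrm{Pdim}(\mathcal U)$ is the largest such $N$.

**Proposition 1** (see [1]). *Suppose the functions in $\mathcal U$ take values in $[0,H]$. For any distribution, an i.i.d. sample of size*
$$O\!\left(\frac{H^2}{\epsilon^2}\Big(\mathrm{Pdim}(\mathcal U)\lg\frac H\epsilon+\lg\frac1\delta\Big)\right)$$
*suffices for all empirical means to be within $\epsilon$ of their expectations with probability at least $1-\delta$.*

### 2.2 Problem formulation

**Path-finding instances.** Fix a set $V$ of $n$ vertices. An instance $x$ consists of a simple directed graph on $V$, non-negative edge weights $w$, and vertices $s\ne t$ with $t$ reachable from $s$.

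**Score functions.** Let $\mathcal F_D$ be the set of increasing bijections $\varphi:\mathbb R\to\mathbb R$ whose graph lies in the zero set of a nonzero bivariate polynomial of degree at most $D$ in each variable. These functions are continuous and may be piecewise algebraic. We treat $D$ as a constant.

**Algorithm description.** A *best-first search* accesses $\rho\in\mathbb R^n$ only through selection steps. Its *history* is the sequence of vertices selected so far. As a function of $x$ and the history, it either stops or specifies:

- a nonempty set $\mathtt{OPEN}\subseteq V$;
- a function $\varphi_v\in\mathcal F_D$ for each $v\in\mathtt{OPEN}$;
- a strict total order on $\mathtt{OPEN}$.

It then selects the open vertex minimizing $\varphi_v(\rho_v)$, using the order to break ties. The complete history is the *trace* $T_\rho(x)$.

For A\*, $\varphi_v(y)=g_v+y$, and for GBFS, $\varphi_v(y)=y$. The definition also includes weighted and dynamically weighted A\* [17], and ARA\* [15] with a fixed weight schedule. Since $\varphi_v$ may depend on $x$, the value $\rho_v$ may also be a learned correction to an instance-dependent heuristic.

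A *label-based search* is the following special case. It uses a priority function $\Phi$ with $\Phi(g,\cdot)\in\mathcal F_D$ for every $g\ge0$. We call $g_v$ the *label* of $v$.

> **Algorithm 1: Label-based search**
>
> 1. Open $s$. Set $g_s=0$ and $g_v=\infty$ for $v\ne s$.
> 2. Select an open vertex $v$ minimizing $\Phi(g_v,\rho_v)$. If $v=t$, return the path given by the parent pointers.
> 3. For each edge $(v,c)$, *offer* $g_v+w_{(v,c)}$ to $c$. The offer is *accepted* if it is smaller than $g_c$ and either $c$ is not closed or the reopening rule permits it. In that case, set $g_c$ to the offer, make $v$ the parent of $c$, and make $c$ open. Other offers are discarded.
> 4. Close $v$ and return to Step 2.

The reopening rule may depend on $x$, the history, and the offer, subject to the following condition.

**Assumption 1.** In a label-based search, an accepted offer is smaller than every earlier offer to the same vertex.

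This holds if we always reopen, never reopen, or reopen exactly when the improvement exceeds a fixed tolerance. It also holds for the *budget-$R$ rule*, which reopens a vertex exactly when it has been selected fewer than $R$ times. Under that rule, a vertex selected $R$ times is *exhausted*.

By *A\* with budget $R$* we mean this rule with $\Phi(g,h)=g+h$. The two versions of A\* in [18] are $R=1$ and $R=\infty$.

**Performance measure.** A utility is any function of $x$ and the trace with values in $[0,H]$. We write $u_\rho(x)$ for its value on $(x,T_\rho(x))$ and put $\mathcal U=\{u_\rho:\rho\in\mathbb R^n\}$. The instance and the trace determine all lists, labels, and pointers, so every utility allowed in [18] is covered.

## 3 Upper bounds on the pseudo-dimension

Fix instances $x_1,\dots,x_N$. In both settings below, traces have bounded length. We may therefore choose a finite set $S\subset\mathbb R^n$ containing exactly one vector for each attainable tuple $(T_\rho(x_1),\dots,T_\rho(x_N))$. If the instances are shattered, then $|S|\ge2^N$.

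We bound $|S|$ by encoding each tuple with few bits. The decoder knows the algorithm, the instances, and $S$, and it has unlimited computing power.

### 3.1 Traces as monotone constraints

We need two facts about score functions.

**Lemma 1.**

*(a) If $\varphi\in\mathcal F_D$, $\psi\in\mathcal F_{D'}$, and $c\in\mathbb R$, then $\varphi^{-1},\varphi+c\in\mathcal F_D$ and $\psi\circ\varphi\in\mathcal F_{DD'}$.*

*(b) If $\chi\in\mathcal F_D$, then $\{y:\chi(y)>y\}$ has at most $2D$ boundary points.*

*Proof.* (a) The claims about inverses and shifts are immediate. Let $P(X,Y)$ and $Q(Y,Z)$ vanish on the graphs of $\varphi$ and $\psi$. A factor involving only one variable vanishes at finitely many points of the graph, so by continuity it can be divided out. After all such factors are removed, $P$ and $Q$ have positive degree in $Y$ and no common factor. Their resultant in $Y$ is thus a nonzero polynomial. It has degree at most $DD'$ in each of $X$ and $Z$, and it vanishes on the graph of $\psi\circ\varphi$.

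(b) Write the polynomial of $\chi$ as $(X-Y)^jQ(X,Y)$ with $Q(Y,Y)\not\equiv0$. Whenever $\chi(y)>y$, we have $Q(y,\chi(y))=0$. At a boundary point, continuity gives $\chi(y)=y$ and $Q(y,y)=0$. The polynomial $Q(Y,Y)$ has degree at most $2D$. ∎

We next remove ties. Add to each $\varphi_v$ the rank of $v$ in the tie-breaking order, multiplied by a common $\varepsilon>0$. The vectors in $S$ generate finitely many steps. For small enough $\varepsilon$, their traces are unchanged, and every selected vertex beats all other open vertices by at least a common $\eta>0$. We use these modified scores throughout this section. We also fix a number $a$ that is at most every entry of every vector in $S$. The decoder knows $\varepsilon$, $\eta$, and $a$.

A *constraint* on $z\in\mathbb R^n$ is an inequality
$$z_v\ge\psi(z_u),\qquad \psi\in\mathcal F_{D^2}.$$
We call $v$ its *head* and $u$ its *tail*. Lowering the tail coordinate cannot make a satisfied constraint fail.

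Now fix the vector $\rho\in S$ to be encoded. For each step of $T_\rho(x_i)$, with selected vertex $u$, and each other open vertex $v$, form the constraint
$$z_v\ge\varphi_v^{-1}\big(\varphi_u(z_u)+\eta\big).\tag{1}$$
Let $\mathcal E_i$ be the set of these constraints. It is determined by $i$ and $T_\rho(x_i)$, and $\rho$ satisfies all of them. Let $X_i(z)$ be the set of heads of the constraints in $\mathcal E_i$ that $z$ violates.

**Lemma 2.** *The trace $T_\rho(x_i)$ is determined by $i$, $z$, the set $X_i(z)$, and the steps at which each vertex of $X_i(z)$ is selected. If every vertex is selected at most $R$ times, then $O((1+R|X_i(z)|)\lg(nR))$ bits describe the trace, given $i$ and $z$.*

*Proof.* We reconstruct the trace step by step. The known history tells us whether the search stops and, if it does not, gives the open set and the score functions. If the current step is listed for a vertex of $X_i(z)$, that vertex is selected. Otherwise the selected vertex $u$ lies outside $X_i(z)$, and (1) holds for every other open $v\notin X_i(z)$. Hence $u$ is the unique minimizer of $\varphi_v(z_v)$ over $\mathtt{OPEN}\setminus X_i(z)$. The bit count follows because there are at most $nR$ steps. ∎

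### 3.2 A contraction lemma

The next lemma replaces $\rho$ with a point that has a short description and small sets $X_i$. It takes all the constraints it needs from a small sample of the instances. Put $J=\lfloor\log_{3/2}n\rfloor+1$.

**Lemma 3.** *Let $\mathcal E_1,\dots,\mathcal E_N$ be any finite sets of constraints satisfied by $\rho\in[a,\infty)^n$. Let $m\ge1$, and draw $Jm$ independent uniform indices from $[N]$. One can construct $z\in\mathbb R^n$ with the following properties.*

*(i) A fixed decoding rule recovers $z$ from $a$, a list of at most $n$ constraints from the sampled sets, and $O(n\lg n)$ further bits.*

*(ii) $\mathbb E\big[\frac1N\sum_{i=1}^N|X_i(z)|\big]\le Jn/m$.*

*(iii) If $N=1$, then $X_1(z)=\emptyset$.*

*Proof.* We maintain a point $z$ and a partition of $V$ into *frozen* vertices and *blocks*. Initially $z=\rho$, and every vertex is a singleton block.

Each block $C$ has a root $r$ with $z_r=\rho_r$. It also has a spanning tree whose edges are sampled constraints that hold with equality at $z$. Composing their functions and inverses along the tree gives increasing bijections $\pi_v$ with
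$$z_v=\pi_v(z_r)\qquad(v\in C).$$
Let $z[C,y]$ be obtained from $z$ by replacing $z_v$ with $\pi_v(y)$ for all $v\in C$.

We perform $J$ rounds, each with $m$ fresh indices. A round has two parts.

*Finding stopping positions.* Let $C$ be a block with root $r$. For a constraint $e$ that is satisfied by the current $z$ and has its head in $C$, define
$$\theta_e=\sup\{y\le z_r: z[C,y]\text{ violates }e\}.$$
Empty suprema and maxima are $-\infty$. By continuity, $z[C,y]$ satisfies $e$ for every real $y$ with $\theta_e\le y\le z_r$. If $\theta_e$ is finite, equality holds at $y=\theta_e$.

Let $\theta_i(C)$ be the maximum of $\theta_e$ over these constraints in $\mathcal E_i$. Let $\theta(C)$ be the maximum of $a$ and the values $\theta_i(C)$ at the $m$ sampled indices. Then $\theta(C)\le z_r$. If $\theta(C)>a$, choose a sampled constraint attaining it and call it the *stopper* of $C$. If the tail of the stopper lies in another block $C'$, we say that $C$ *points to* $C'$.

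*Moving blocks.* Each block points to at most one other block. Every subgraph of the underlying undirected graph therefore has a vertex of degree at most two, so the graph is 3-colorable. Choose a largest color class. It contains at least a third of the blocks, and no chosen block points to a chosen block.

Simultaneously for all chosen blocks $C$, set $z_v=\pi_v(\theta(C))$ for $v\in C$. If $C$ points to $C'$, attach $C$ to $C'$ by the stopper and keep the root of $C'$. The stopper holds with equality because $C'$ has not moved. Freeze the vertices of every other chosen block.

The invariants are preserved, and the number of blocks falls by at least a third. After $J$ rounds, all vertices are frozen.

*Proof of (i).* Each move removes one block, so there are $n$ moves. For each move, record the root of the block and its stopper, if any. The decoder replays the moves, maintaining the trees, the functions $\pi_v$, and the values of frozen vertices. Attaching one block to another requires no coordinate values. When $C$ is frozen, the decoder needs $\theta(C)$, and there are three cases.

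- If there is no stopper, then $\theta(C)=a$.
- If the stopper $z_v\ge\psi(z_u)$ has a frozen tail, then $\theta(C)=\pi_v^{-1}(\psi(z_u))$, which is known.
- If both ends of the stopper lie in $C$, then $\theta(C)$ is a boundary point of $\{y:\chi(y)>y\}$, where $\chi=\pi_v^{-1}\circ\psi\circ\pi_u$. By Lemma 1, there are at most $2D^{4|C|}$ such points. We record which one it is, using $O(|C|)$ bits.

The blocks that get frozen are disjoint, so the last case costs $O(n)$ bits in total.

*Proof of (ii) and (iii).* Suppose $e\in\mathcal E_i$ is satisfied before a round and violated after it. No coordinate increases, so the head of $e$ lies in a moving block $C$. With $z$ denoting the point before the round, the new point agrees with $z[C,\theta(C)]$ on $C$ and is no larger elsewhere. Thus $z[C,\theta(C)]$ also violates $e$, which implies
$$\theta_i(C)>\theta(C).\tag{2}$$
This cannot happen when $N=1$, proving (iii).

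For (ii), condition on the earlier rounds. This fixes the blocks and all the numbers $\theta_i(C)$. Let $i$ be an additional independent uniform index. Event (2) requires its value to be the unique maximum of $m+1$ identically distributed independent values, which has probability at most $1/(m+1)$. The expected number of heads of newly violated constraints of $\mathcal E_i$ is therefore at most
$$\sum_C\frac{|C|}{m+1}\le\frac nm.$$
No constraint is violated initially, so summing over the rounds proves (ii). ∎

### 3.3 Best-first search with a bounded number of selections

Lemma 3 needs constraints from sampled traces, and Lemma 2 describes those traces cheaply once a good point is known. We alternate between the two lemmas. At each stage, the sample doubles while the average size of the sets $X_i$ halves.

**Theorem 1.** *For every best-first search that selects each vertex at most $R$ times, and every utility,*
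$$\mathrm{Pdim}(\mathcal U)=O\big(nR\lg^2n\,\lg^2(nR)\big).$$

*Proof.* Fix $\rho\in S$. We transmit points $z^0,z^1,\dots$ such that
$$\frac1N\sum_{i=1}^N|X_i(z^\ell)|\le n2^{-\ell}.\tag{3}$$
The point $z^0=0$ satisfies (3) and requires no bits.

Suppose the decoder knows $z^\ell$. Apply Lemma 3 to $\rho$ with $m=8J2^\ell$. By Markov's inequality, the resulting point fails (3) for $\ell+1$ with probability at most $1/4$.

The sum of $|X_i(z^\ell)|$ over the $Jm$ sampled indices has expectation at most $Jm\cdot n2^{-\ell}=8J^2n$. It exceeds $32J^2n$ with probability at most $1/4$. Choose a sample for which neither event occurs, and let $z^{\ell+1}$ be the resulting point.

At most $n$ sampled indices supply constraints to the description in Lemma 3(i). We transmit these indices, and then their traces by applying Lemma 2 with $z^\ell$. This takes
$$O\big(n\lg N+nRJ^2\lg(nR)\big)\tag{4}$$
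bits. Each required constraint is now specified by an instance, a step, and a head, using $O(\lg(nRN))$ bits. Hence (4) also bounds the total cost of transmitting $z^{\ell+1}$.

At $\ell=\lfloor\lg(nN)\rfloor+1$, inequality (3) forces every $X_i(z^\ell)$ to be empty. By Lemma 2, this point determines all $N$ traces. If the instances are shattered, it follows that
$$N\le\lg|S|=O\Big(n\lg(nN)\big(\lg N+R\lg^2n\,\lg(nR)\big)\Big).$$
This inequality implies $\lg N=O(\lg(nR))$. Substituting that estimate proves the theorem. ∎

### 3.4 Label-based search

The $O(n^2\lg n)$ bound of [18] counts all simple-path costs as possible labels, and there can be factorially many. Far fewer can actually become labels.

**Lemma 4.** *For each instance $x$, there is a set $\mathcal G(x)$ of at most $2^{n-1}$ pairs that contains every pair $(v,g_v)$ with finite $g_v$ occurring in any label-based search on $x$.*

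*Proof.* Follow a label back through the expansions that produced it. We obtain vertices $s=v_0,\dots,v_k=v$ and labels $0=\gamma_0\le\dots\le\gamma_k$, created in this order, with $\gamma_{i+1}=\gamma_i+w_{(v_i,v_{i+1})}$. Successive labels of one vertex strictly decrease, so these vertices are distinct.

Suppose $j>i+1$ and $(v_i,v_j)$ is an edge. The offer $\gamma_i+w_{(v_i,v_j)}$ was made before $\gamma_j$ was accepted. Assumption 1 gives
$$w_{(v_i,v_{i+1})}\le\gamma_j-\gamma_i<w_{(v_i,v_j)}.$$
Thus $v_{i+1}$ is the unique nearest out-neighbor of $v_i$ among $v_{i+1},\dots,v_k$. Starting from $s$, we can therefore recover the path from its vertex set. There are $2^{n-1}$ vertex sets containing $s$. ∎

Each pair is selected at most once, so traces have length at most $2^{n-1}$.

**Theorem 2.** *For every label-based search and every utility, $\mathrm{Pdim}(\mathcal U)=O(n^2)$.*

*Proof.* Fix $\rho\in S$ and apply Lemma 3 to the single set $\mathcal E_1\cup\dots\cup\mathcal E_N$. By part (iii), the resulting point satisfies every constraint. By Lemma 2, it determines all traces.

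A constraint (1) is specified by an index $i$, two pairs in $\mathcal G(x_i)$, and two tie-breaking ranks. This takes $O(n+\lg N)$ bits. Lemma 3(i) now gives $\lg|S|=O(n^2+n\lg N)$. Shattering requires $N\le\lg|S|$, and hence $N=O(n^2)$. ∎

## 4 Lower bounds on the pseudo-dimension

We show that the factor $R$ in Theorem 1 is necessary already for A\*. Our instances make the search read the binary digits of one heuristic value. A digit is stored by exhausting, or not exhausting, the budget of an auxiliary vertex.

To exhaust large budgets with few vertices, we use a *counter* of depth $L\ge0$ and unit $\mu>0$. It has vertices $y_0,\dots,y_L$ and $d_1,\dots,d_L$. For each $l\in[L]$, it has an edge $(y_l,y_{l-1})$ of weight $2^{l-1}\mu$ and edges $(y_l,d_l)$ and $(d_l,y_{l-1})$ of weight zero.

**Lemma 5.** *Suppose the search always prefers every $y_l$ to every $d_{l'}$, and $d_l$ to $d_{l'}$ when $l<l'$. Suppose $y_L$ is selected with label $\gamma$ while the other counter vertices are not open and have labels at least $\gamma+2^L\mu$. Assume that, until no counter vertex is open, the search continues, no offer enters from outside, and all improving offers within the counter are accepted. Then $y_0$ is selected with the labels*
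$$\gamma+(2^L-1)\mu,\ \dots,\ \gamma+\mu,\ \gamma$$
*in this order, and each counter vertex is selected at most $2^L$ times.*

*Proof.* We use induction on $L$. The case $L=0$ is immediate. Expanding $y_L$ opens $y_{L-1}$ with label $\gamma+2^{L-1}\mu$ and $d_L$ with label $\gamma$. The counter of depth $L-1$ finishes before $d_L$ is selected. By induction, it produces the first half of the list, and its labels remain at least $\gamma+2^{L-1}\mu$. Then $d_L$ gives $y_{L-1}$ the label $\gamma$, and a second application of the induction hypothesis produces the second half. ∎

We call each selection of $y_0$ a *tick*.

**Theorem 3.** *Let $1\le R\le2^{n/20}$. For A\* with budget $R$, let the utility be the cost of the returned path, truncated at $H$. Then*
$$\mathrm{Pdim}(\mathcal U)=\Omega(n\min\{R,n\}).$$

*Proof.* Section 4 of [18] gives $n-4$ instances shattered by the path cost of A\*. In these instances, only $t$ has in-degree above one, so the reopening rule is irrelevant. Scaling weights and heuristic values makes truncation irrelevant as well. This settles $R\le2$.

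Assume $R\ge3$ and $n\ge70$, and put
$$k=\min\{R-2,\lfloor n/20\rfloor\},\quad L=\Big\lfloor\lg\frac R{k+2}\Big\rfloor,\quad B=2(k+2),\quad\mu=2^{-L}.$$
Then
$$(k+2)2^L\le R<B2^L.\tag{5}$$

**Instances.** We use the goal $t$, a counter of depth $L$ and unit $\mu$, and the following vertices:

- triggers $c_1=s,c_2,\dots,c_{k+1}$;
- references $r_1,\dots,r_k$;
- connectors $a_1,\dots,a_k$;
- gates $m_1,\dots,m_k$;
- feeders $q_1,\dots,q_B$.

These are $6k+2L+7\le n/2$ vertices. The remaining vertices are *data vertices*.

Let $G_i=(2k+5)(k+1-i)$. For each data vertex $v$ and each $j\in[k]$, the instance $x_{v,j}$ has the counter edges and the edges below.

| Edge | Weight | Range |
|---|---|---|
| $(c_i,c_{i+1})$ | $0$ | $i\le j$ |
| $(c_i,a_i)$ | $G_i-2(i-1)$ | $i\le j$ |
| $(c_i,r_i)$ | $G_i$ | $i\le j$ |
| $(c_i,m_l)$ | $G_i+1$ | $i<l\le j$ |
| $(r_i,m_i)$ | $1$ | $i\le j$ |
| $(m_i,a_i)$ | $0$ | $i\le j$ |
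| $(a_{i+1},m_i)$ | $2$ | $i<j$ |
| $(a_{i+1},a_i)$ | $2+2^{-i}$ | $i<j$ |
| $(a_1,v)$, $(v,y_L)$ | $0$ | |
| $(y_0,q_l)$ | $0$ | $l\le B$ |
| $(q_l,m_i)$ | $1+\mu(1-l/B)$ | $l\le B,\ i\le j$ |
| $(c_{j+1},m_j)$, $(m_j,t)$ | $0$ | |

Passing from $a_{i+1}$ to $a_i$ costs $2$ if $m_i$ is available and $2+2^{-i}$ if it is exhausted.

**Heuristic values.** Let $M$ exceed the total edge weight of every instance by at least two. Arrange the vertices in tiers, from most to least urgent:
$$\{a_i,m_i\}_i,\quad\{y_l\}_l,\quad q_1,\dots,q_B,\quad d_1,\dots,d_L,\quad\{\text{references and data vertices}\},\quad\{c_i\}_i,\quad t.$$
Each $q_l$ and each $d_l$ is a separate tier. Assign consecutive increasing multiples of $M$ to the tiers as heuristic values, with zero for the tier of references and data vertices.

Given arbitrary bits $b_{v,1},\dots,b_{v,k}$ for every data vertex $v$, replace the values in that tier with
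$$\rho_{r_i}=-2^{-i},\qquad \rho_v=-\sum_{l=1}^kb_{v,l}2^{-l}-2^{-k-1}.$$
These values lie in $(-1,0)$, and every finite label is a simple-path cost. Hence A\* always selects from the most urgent tier that has an open vertex.

We show that the returned cost on $x_{v,j}$ is zero if $b_{v,j}=0$ and at least one otherwise. Fix $v$ and $j$, and write $b_l=b_{v,l}$.

**The invariant.** Round $i$ starts when $c_i$ is selected. We claim that, for $i\le j+1$, the following hold at that moment.

1. No vertex other than $c_i$ and possibly $t$ is open.
2. Every gate $m_l$ with $l<i$ and $b_l=1$ is exhausted.
3. Every other gate has been selected at most $i$ times, and at most $i-1$ times if its index is at least $i$. Each connector and $v$ have been selected at most $i-1$ times. Each counter vertex and feeder has been selected at most $(i-1)2^L$ times.

The claim is clear for $i=1$. Assume it holds for some $i\le j$. By (5), the counts in item 3 leave enough budget for all selections described below, except when we deliberately exhaust $m_i$.

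Every label created in an earlier round at a non-trigger vertex is at least $G_{i-1}-2k=G_i+5$. Such labels are larger than all the new labels described below.

**Reading the stored digits.** Expanding $c_i$ opens $c_{i+1}$, $r_i$, $a_i$, and the gates $m_l$ with $i<l\le j$. Connectors and gates are processed first. They share one heuristic value, so this phase is Dijkstra's algorithm on the non-exhausted connectors and gates, and each is selected at most once.

At the end of the phase, $v$ is open with
$$g_v=G_i+\sum_{l<i}b_l2^{-l}\in[G_i,G_i+1).\tag{6}$$
The connector $a_i$ and all non-exhausted gates $m_l$ with $l<i$ have labels at most $g_v$. The gates $m_l$ with $i<l\le j$ have label $G_i+1$. The gate $m_i$ has label at least $G_i+3$, because its only possible new offer comes from $a_{i+1}$, whose label is $G_i+1$.

The next selection is between $v$ and $r_i$. By (6), the score of $v$ minus that of $r_i$ equals
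$$2^{-i}-\sum_{l=i}^kb_l2^{-l}-2^{-k-1}.$$
This is negative if $b_i=1$ and positive if $b_i=0$.

**Storing the next digit.** Once $v$ is selected, the counter runs to completion before any reference, data vertex, trigger, or goal is selected. After each tick, the feeders are selected in the order $q_1,\dots,q_B$. By Lemma 5, each gate in the instance receives $B2^L>R$ strictly decreasing offers, all in $[G_i+1,G_i+3)$.

No gate other than $m_i$ accepts them, since every such gate is exhausted or has label at most $G_i+1$. Expanding $m_i$ does not improve $a_i$, so it can change only the label of $t$. There are two cases.

- If $b_i=1$, then $v$ precedes $r_i$. The gate $m_i$ accepts each offer while it has budget left, and it is selected before the next feeder. It therefore becomes exhausted. The later offer from $r_i$ is discarded.
- If $b_i=0$, then $r_i$ precedes $v$. It gives $m_i$ the label $G_i+1$, and $m_i$ is selected once more. No feeder offer improves this label.

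In both cases, $c_{i+1}$ is selected next, and the invariant holds for $i+1$.

**Returning the digit.** Finally, $c_{j+1}$ offers zero to $m_j$. If $b_j=0$, this gate has been selected at most $k+1<R$ times. It accepts the offer and passes the label zero to $t$. Zero labels cannot be improved, so the returned path is $c_1,\dots,c_{j+1},m_j,t$, of cost zero.

If $b_j=1$, the offer is discarded. The returned path must leave the triggers through another edge, and every such edge has weight at least one.

The bits were arbitrary, so the threshold $\min\{1,H\}$ witnesses that all the instances $x_{v,j}$ are shattered. Their number is at least $kn/2=\Omega(n\min\{R,n\})$. ∎

For $H\le1$, the utility takes only the values $0$ and $H$ on the instances $x_{v,j}$ under these heuristic values. The shattering therefore does not depend on small differences in performance.

Theorems 1–3 give the following description of A\* with a budget.

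**Corollary 1.** *For A\* with budget $R$ and the truncated path cost as utility, $\mathrm{Pdim}(\mathcal U)$ lies between $\Omega(nR)$ and $O(nR\lg^4n)$ if $R\le n$. It is $\Theta(n^2)$ if $n\le R\le2^{n/20}$.*

## 5 Unlimited reopening with general priority functions

Theorem 2 can be tight even when every improvement is accepted. In this section, $\Phi:[0,\infty)\times\mathbb R\to\mathbb R$ is continuous and semialgebraic, with $\Phi(g,\cdot)\in\mathcal F_D$ for every $g$. We call $\Phi$ *shift-invariant* if
$$\Phi(g,h)=\Phi(g',h')\quad\Longrightarrow\quad\Phi(g+c,h)=\Phi(g'+c,h')\quad\text{for all }c\ge0.$$
The priorities of A\*, weighted A\*, and GBFS have this property.

**Example 1.** For $W>1$, the convex downward parabola priority of Chen and Sturtevant [5] is
$$\Phi(g,h)=\frac{g+(2W-1)h+\sqrt{(g-h)^2+4Wgh}}{2W}\qquad(h\ge0).$$
Extend it to $h<0$ by $\Phi(g,0)+h$. We have $\Phi(0,1)=\Phi(W,0)$, whereas $\Phi(c,1)-\Phi(W+c,0)\to1-1/W$ as $c\to\infty$. Hence it is not shift-invariant.

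**Theorem 4.** *Suppose $\Phi$ is not shift-invariant. For the label-based search with priority $\Phi$ that always reopens, there is a utility with $\mathrm{Pdim}(\mathcal U)=\Theta(n^2)$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, choose $g,g',h'$ such that the function $\xi$ defined by
$$\Phi(g+c,\xi(c))=\Phi(g'+c,h')$$
is nonconstant on $[0,\infty)$. It is continuous and semialgebraic, so it is strictly monotone on some interval $[c_0,c_1]$ with $c_0<c_1$.

Let $n\ge40$, $L=\lfloor n/5\rfloor$, and $\mu=(c_1-c_0)2^{-L}$. Take a counter with these parameters and three more vertices $s,r,t$. At least $n/2$ data vertices remain. For a data vertex $v$ and $j\in[L]$, let $x_{v,j}$ have the counter edges and the edges
$$(s,y_L),\quad(y_0,v),\quad(y_0,r),\quad(s,t)$$
with respective weights $c_0$, $g$, $g'$, and $j$.

Set $\rho_r=h'$ and $\rho_s=\rho_{y_l}=0$. Restrict each data value $\rho_v$ to a bounded open interval containing $\xi([c_0,c_1])$. All finite labels lie in a compact interval, on which $\Phi(\cdot,h)\to\infty$ uniformly as $h\to\infty$. We can therefore choose the values of $d_1,\dots,d_L,t$ successively so that these are the least urgent vertices, in this order.

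By Lemma 5, there are $2^L$ ticks with distinct decreasing labels $c\in[c_0,c_1]$. After each tick, both $v$ and $r$ are selected before the counter continues. The vertex $v$ comes first if $\rho_v<\xi(c)$ and second if $\rho_v>\xi(c)$.

The numbers $\xi(c)$ are distinct. For any $I_v\in\{0,\dots,2^L-1\}$, we can thus choose $\rho_v$ so that $v$ comes first after exactly $I_v$ ticks. These choices can be made independently for different data vertices.

Define the utility on $x_{v,j}$ to be $H$ times the $j$th binary digit of the number of such ticks, and define it to be zero on other instances. This is a function of the instance and the trace. The resulting class shatters all the instances $x_{v,j}$, of which there are at least $Ln/2$. ∎

For the priority in Example 1, Theorem 1 gives $O(n\lg^4n)$ for every utility when reopening is disabled. Enabling reopening raises the worst-case pseudo-dimension to $\Theta(n^2)$.

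## 6 Conclusion and discussion

We extended the pseudo-dimension bound of Sakaue and Oki from two versions of A\* to general best-first search. The bound is $\tilde O(nR)$ when each vertex is selected at most $R$ times, and it is $O(n^2)$ for every label-based search. A\* with a reopening budget attains the first bound up to logarithmic factors for $R\le n$, and the second up to a constant for $n\le R\le2^{n/20}$.

The results have several limitations. We have not optimized the logarithmic factors in Theorem 1, and the $O(n\lg n)$ bounds of [18] remain better for GBFS and for polynomially bounded integer weights. Our lower bounds do not apply to ordinary A\* with unlimited reopening, since Theorem 3 uses exhausted vertices and Theorem 4 uses the failure of shift-invariance. We do not claim that $O(n^2)$ is tight for that algorithm. The utility in Theorem 4 is built for the proof, unlike the path cost in Theorem 3. Finally, Lemma 3 relies on each comparison involving only two parameters, so it does not cover scores that combine several learned values.
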